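# A Two-Thirds Power Law for Sliced Inverse Regression

Claude

*Autonomous unpublished manuscript*

Sliced inverse regression (SIR) draws its signal from the eigenvalues of $\operatorname{cov}[E(\mathbf z\mid y)]$, where $\mathbf z$ is the standardized regressor. Li (1991) noticed that SIR did better on a rational response surface than on a quadratic one. We ask how large these eigenvalues can be when only the degree $d$ of the surface is known. For every elliptically symmetric design with a finite, nonsingular covariance, and every polynomial or rational surface of degree $d$, observed with or without independent noise, their sum is at most $Cd^{2/3}$. The constant is absolute. Under the normal design, polynomials in sufficiently many variables attain this order. Hence the least degree at which $K$ eigenvalues can reach a fixed level in $(0,1)$ is of order $K^{3/2}$, for polynomials and rational functions alike. For the normal design we obtain two further results. Replacing the inverse mean by another fixed conditional moment of the projections still leaves only $O(d^{2/3})$ orthogonal directions of a given strength. For twice continuously differentiable surfaces, the sum of the eigenvalues is at most logarithmic in an explicit roughness ratio.

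KEY WORDS: Dimension reduction; Fisher information; Hypercontractivity; Rational function; Response surface.

## 1. INTRODUCTION

A response $y$ is a single number, and the regressor $\mathbf x$ is a vector in $\mathbf R^p$. SIR (Li 1991) uses this one number to recover several directions in $\mathbf R^p$ at once. Let $\mathbf z$ be $\mathbf x$ standardized to mean 0 and identity covariance. The method estimates the leading eigenvectors of
$$V=\operatorname{cov}[E(\mathbf z\mid y)],\tag{1.1}$$
or of the smaller matrix obtained by grouping $y$ into slices. The eigenvalues $1\ge\lambda_1\ge\cdots\ge\lambda_p\ge0$ of $V$ measure how visible the directions are. Their sum, $\operatorname{tr}V$, counts the visible directions, each weighted by its strength.

Continuity of the response surface puts no limit on this count. There are continuous functions on $\mathbf R^p$ that are one-to-one outside a null set (Denny 1964), and for normal $\mathbf z$ they give $V=I$. The surfaces used in practice are much simpler. Li's two multicomponent examples are
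$$x_1(x_1+x_2+1)\qquad\text{and}\qquad \frac{x_1}{0.5+(x_2+1.5)^2}.$$
He found that SIR performed better on the second, although its signal-to-noise ratio is lower, and he traced the difference to the eigenvalues (Li 1991, sec. 6.1).

This comparison suggests a question. How many directions can a surface of degree $d$ show to SIR, and can a rational surface show many more than a polynomial? One might expect that it can. A surface reveals many directions if it takes distinct, nearly constant values on many small cells, and rational functions imitate abrupt changes far better than polynomials do (Newman 1964).

We show that both classes obey the same law:
$$c\,d^{2/3}\ \le\ \sup\,\operatorname{tr}V\ \le\ C\,d^{2/3}.\tag{1.2}$$
The supremum is over all dimensions and all surfaces of degree at most $d$. The upper bound holds for rational surfaces under any elliptically symmetric design with a finite, nonsingular covariance, and it needs no noise. The lower bound is attained by polynomials under the normal design. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

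Section 2 gives the model and its relation to earlier work. Section 3 bounds $\operatorname{tr}V$ by a measure of the flatness of the surface. Section 4 limits the flatness that degree $d$ permits, and Section 5 describes polynomials that reach the limit. Section 6 treats sampling error and higher conditional moments. The longer proofs are in the Appendix.

*Remark 1.1.* Our results concern population quantities and their orders of magnitude. We do not evaluate the constants in (1.2), so it does not rank Li's two particular examples.

## 2. A MODEL OF BOUNDED DEGREE

A rational function has degree at most $d$, where $d\ge1$, if it is a ratio of two real polynomials of total degree at most $d$. Our model is
$$y=g\big(f_\epsilon(\mathbf x),\epsilon\big).\tag{2.1}$$
Here $\epsilon$ is independent of $\mathbf x$, and $g$ is an arbitrary measurable function. For each value of $\epsilon$, the function $f_\epsilon$ is rational of degree at most $d$, with coefficients measurable in $\epsilon$. Its denominator at $\mathbf x$ is nonzero with probability 1.

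The model includes $y=f(\mathbf x)+\sigma\epsilon$ for every $\sigma\ge0$. It also allows random coefficients, transformations of the response, and slicing. Affine changes of $\mathbf x$ preserve the degree, so we regard the surface as a function of $\mathbf z$. We use the usual design assumption for SIR.

**Condition 2.1.** The distribution of $\mathbf x$ is elliptically symmetric, with a finite and nonsingular covariance matrix.

The closest work that we know is that of Huang, Tian, and Lin (2023), who treated normal regressors. They proved that $\lambda_K=O(K^{-1}\log K)$ under a stability condition, which requires $O(K)$ slices to resolve the inverse regression curve. They also proved that $\lambda_K$ is exponentially small in $K$, with high probability, when the link is drawn from a Gaussian process and observed with smooth additive noise. The first result assumes regularity of the inverse regression curve itself, and the second concerns a typical link. Our bound covers every link of a given degree, and its dependence on the degree is exact up to constants.

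A second line of work comes from information theory. For normal $\mathbf z$, the matrix $V$ is the Fisher information that $y$ carries about a shift in the mean of $\mathbf z$. Barnes and Özgür (2021), extending Barnes, Han, and Özgür (2020), showed that
$$\operatorname{tr}V\le 2\,\mathcal I(y;\mathbf z),\tag{2.2}$$
where $\mathcal I$ is mutual information. This gives $2\log H$ for $H$ slices, and a bound logarithmic in the signal-to-noise ratio for normal errors. For a noiseless, continuously distributed response, however, the right side is infinite. By (1.2), finer slices and smaller noise cannot raise the trace past a ceiling set by the degree.

*Remark 2.1.* Some condition on the design is needed. If $\mathbf x$ is uniform on $\{-1,1\}^p$, the linear response $y=\sum_j2^jx_j$ determines $\mathbf x$, and $\operatorname{tr}V=p$.

## 3. THE INVERSE REGRESSION CURVE AND FLATNESS

We begin with two *basic designs*, in each of which $\mathbf z$ has a companion vector $\mathbf w$. In the normal design, $\mathbf z$ and $\mathbf w$ are independent $N(0,I_p)$ vectors. In the spherical design, $p\ge3$ and $\mathbf z$ is uniform on the sphere of radius $\sqrt p$. Given $\mathbf z$, the vector $\mathbf w$ is uniform on the part of that sphere orthogonal to $\mathbf z$. Put
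$$\mathbf z_\theta=\mathbf z\cos\theta+\mathbf w\sin\theta,\qquad \mathbf w_\theta=-\mathbf z\sin\theta+\mathbf w\cos\theta,\qquad F(\theta)=f(\mathbf z_\theta).$$
Let $G(\mathbf z)$ be the length of the gradient of $f$, taken tangentially in the spherical design. Both designs have the following properties.

(a) The distribution of $(\mathbf z_\theta,\mathbf w_\theta)$ does not depend on $\theta$.

(b) $F'(0)=G(\mathbf z)\zeta$, where $\zeta$ is independent of $\mathbf z$, $E\zeta^2\le3/2$, and $E|\zeta|\ge\sqrt{2/\pi}$.

(c) For a fixed vector $u$ with $|u|\le1$, we have $E\exp\{[(u\cdot\mathbf z)^2+(u\cdot\mathbf w)^2]/4\}\le2$.

These are immediate for the normal design, where $\zeta$ is standard normal. On the sphere, (a) follows from rotation invariance. The variable $\zeta$ is $\sqrt p$ times one coordinate of a uniform unit vector in $\mathbf R^{p-1}$. For $|u|=1$, the bracket in (c) is distributed as $p$ times the sum of two squared coordinates of a uniform unit vector in $\mathbf R^p$. Properties (b) and (c) then follow by writing a normal vector in polar form and applying Jensen's inequality to its length.

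Call $f=P/Q$ *nondegenerate* if $Q(\mathbf z)\ne0$ almost surely and $f(\mathbf z)$ is not almost surely constant. If $f$ has degree at most $d$, then $G^2$ is rational of degree at most $4d$. A polynomial vanishes either on a null set or on the whole support of $\mathbf z$. If $G$ vanished identically, some $P-tQ$ would vanish on an open part of the support, and $f$ would be constant. So for nondegenerate $f$ we have $G(\mathbf z)>0$ almost surely, and $f(\mathbf z)$ has a density $q$ by the coarea formula. Define the *flatness* of the surface at $\mathbf z$ by
$$W=-\log\big[q(f(\mathbf z))\,G(\mathbf z)\big].\tag{3.1}$$
The bracket is the slope of the surface when the response is measured on its quantile scale.

**Theorem 3.1.** Under either basic design, let $y=f(\mathbf z)$, where $f$ is a nondegenerate rational function of degree at most $d$. For every measurable vector function $u$ with $|u|\le1$,
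$$E\Big[q(y)\,G(\mathbf z)\exp\{(u(y)\cdot\mathbf z)^2/4\}\Big]\le d.\tag{3.2}$$
Consequently,
$$\operatorname{tr}V\le4\log d+4EW.\tag{3.3}$$

Thus the trace can be much larger than $\log d$ only if the surface has very flat regions. The same reasoning applies to smooth surfaces of any form.

**Theorem 3.2.** Let $\mathbf z$ be standard normal and $y=g(f(\mathbf z),\epsilon)$, where $\epsilon$ is independent of $\mathbf z$ and $f$ is twice continuously differentiable. Suppose that
$$\sigma_f^2=\operatorname{var}f(\mathbf z),\qquad \kappa^2=E|\nabla f|^2+3E\|\nabla^2f\|_F^2,\qquad \gamma=\exp E\log|\nabla f|$$
are finite and positive, $\|\cdot\|_F$ being the Frobenius norm. Then
$$\operatorname{tr}V\le11+4\log(\sigma_f\kappa/\gamma^2).$$

The roughness ratio $\sigma_f\kappa/\gamma^2$ equals 1 for a linear surface. Whenever it is bounded by a power of $K$, we get $\lambda_K=O(K^{-1}\log K)$. This is the rate of Huang et al. (2023), obtained here from a condition on the forward surface.

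*Remark 3.1.* Counting level crossings on the random circle $\mathbf z_\theta$ is the method by which Kane (2011a) bounded the Gaussian surface area of polynomial level sets. Inequality (3.2) is a weighted form of his bound. The use of an exponential moment in the direction $u(y)$ follows Barnes and Özgür (2021). The two ideas combine because the weight in (c) is constant along the circle.

## 4. THE SUM OF THE EIGENVALUES

The main step is to bound the flatness.

**Theorem 4.1.** Under either basic design, let $f$ be a nondegenerate rational function of degree at most $d$. Then
$$\Pr\{W>t\}\le C\,(d^{2/3}/t)^{5/4}\qquad(t>0).\tag{4.1}$$
In particular, $EW\le Cd^{2/3}$.

The exponent can be explained informally. Suppose that $W$ is typically of size $k$. The height and slope of the surface then divide the design space into cells of probability about $e^{-k}$. A rotation through an angle $k^{-1/2}$ has a good chance of leaving a cell that small, whatever its shape. The surface is so flat that leaving the cell requires $\log G$ to change by about $k$. But a rotation through $\theta$ typically changes $\log G$ by at most about $d\theta$. Hence $k$ is at most of order $dk^{-1/2}$, which gives $k=O(d^{2/3})$. The proof is in Appendix A.2.

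**Theorem 4.2.** Under model (2.1) and Condition 2.1,
$$\lambda_1+\cdots+\lambda_p\le Cd^{2/3}.$$
Hence $\lambda_K\le Cd^{2/3}/K$ for every $K\le p$.

*Proof.* Since $\operatorname{tr}V\le p$, we may take $p\ge3$. Write $\mathbf z=r\mathbf z^\circ$, where $\mathbf z^\circ$ has the spherical design, $r\ge0$, $Er^2=1$, and $r$, $\mathbf z^\circ$, and $\epsilon$ are independent. By Jensen's inequality,
$$\operatorname{tr}V=E|E(\mathbf z\mid y)|^2\le E\Big[r^2\,\big|E\big(\mathbf z^\circ\mid f_\epsilon(r\mathbf z^\circ),r,\epsilon\big)\big|^2\Big].$$
Fix $r$ and $\epsilon$. Then $f_\epsilon(r\,\cdot)$ is rational of degree at most $d$. If it is constant on the sphere, the conditional mean is 0. Otherwise Theorems 3.1 and 4.1 bound its mean square by $4\log d+Cd^{2/3}$. Averaging over $r$ and $\epsilon$ completes the proof. ∎

*Remark 4.1.* For polynomials and normal $\mathbf z$, combining (3.3) with the small-ball inequality of Carbery and Wright (2001) gives the weaker bound $O(d\log2d)$. Our proof of (4.1) uses the stability of the logarithm of a rational function under small rotations. Estimates of this kind for polynomials appear in Kane (2011b). The conflict between small cells and stability under noise also underlies the lower bounds for hashing of Motwani, Naor, and Panigrahy (2007).

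## 5. POLYNOMIALS THAT ATTAIN THE BOUND

Theorem 4.2 says that $\lambda_K\ge\lambda$ requires degree at least $c(K\lambda)^{3/2}$. The converse needs only $K$ normal variables and no denominator.

**Theorem 5.1.** For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For every $K\ge1$ and $0<\lambda\le1-\eta$, there is a polynomial $f$ on $\mathbf R^K$ of degree at most
$$C_\eta\,(K\lambda+\log2K)^{3/2}$$
such that, for $\mathbf z\sim N(0,I_K)$ and $y=f(\mathbf z)$, all $K$ eigenvalues of $V$ are at least $\lambda$.

The construction, given in Appendix A.3, covers most directions by random spherical caps, as in classical source coding (Wyner 1967). The polynomial is a weighted sum of approximate indicators of the caps. The boundary of each cap lies close to the largest projection that is likely to occur. Polynomials have finer resolution near the end of an interval than in its middle, and this reduces the degree to the required order.

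**Corollary 5.1.** Consider all models (2.1) satisfying Condition 2.1, in all dimensions. The following statements hold for this class, and also for the subclass of noiseless polynomial models with normal regressors.

1. For every $d\ge1$, the supremum of $\operatorname{tr}V$ satisfies (1.2).
2. For fixed $\lambda\in(0,1)$, the least $d$ that permits $\lambda_K\ge\lambda$ is of order $K^{3/2}$, with constants depending only on $\lambda$.
3. There is an absolute constant $c_0>0$ such that, whenever $\log 2K\le c_0d^{2/3}$, the supremum of $\lambda_K$ is of order $\min(1,d^{2/3}/K)$, with absolute constants.

*Proof.* Theorem 4.2 and the bound $\lambda_K\le1$ give one side of each statement. Theorem 5.1 completes statement 2. Choose $c_0$ with $C_{1/2}(2c_0)^{3/2}\le1$. Taking $\lambda=\min(1/2,c_0d^{2/3}/K)$ completes statement 3. For statement 1, take $K=\lfloor c_0d^{2/3}\rfloor$ in statement 3, or use a linear surface if this integer is 0. ∎

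*Remark 5.1.* We do not determine the order of $\lambda_K$ outside the range in statement 3.

*Remark 5.2.* By (2.2), the sliced matrix can have $K$ eigenvalues of size $\lambda$ only if $H\ge e^{K\lambda/2}$. So the surfaces of Theorem 5.1 show their full strength only under very fine slicing.

## 6. SAMPLING ERROR AND HIGHER MOMENTS

Suppose that $\mathbf x$ is normal, that the effective dimension-reduction space has dimension $K$, and that the sliced matrix has $K$ positive eigenvalues $\lambda_{j,H}$. Li (1991, eq. 5.1) obtained the following expansion for the squared trace correlation between the estimated and true spaces, with the model and the slices fixed:
$$1-E[R^2(\hat B)]=\frac{p-K}{n}\Big(\frac1K\sum_{j=1}^K\frac1{\lambda_{j,H}}-1\Big)+o(n^{-1}).$$
The average of the reciprocals is at least $K/\operatorname{tr}V$. Under (2.1), the factor in parentheses is therefore at least $cKd^{-2/3}-1$, for every noise level and every choice of slices.

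Li (1991, Remark 4.5) and Cook and Weisberg (1991) proposed higher conditional moments as a way to find directions that the inverse mean misses. We can also limit the number of strong directions obtained from such moments of the projections. The tool is a bound on the information that $y$ carries about a blurred copy of $\mathbf z$.

**Theorem 6.1.** Assume (2.1) with $\mathbf z$ standard normal. Let $\tilde{\mathbf z}=\sqrt{1-\sigma^2}\,\mathbf z+\sigma\mathbf v$, where $0<\sigma\le1$ and $\mathbf v$ is standard normal and independent of $(\mathbf z,\epsilon)$. Then
$$\mathcal I(y;\tilde{\mathbf z})\le\log(1/\sigma)+Cd^{2/3}.$$

The exponent is again best possible. For $\sigma^2=1/2$, inequality (2.2) applied to $\tilde{\mathbf z}$ shows that the left side is at least $\operatorname{tr}V/4$.

**Corollary 6.1.** Assume (2.1) with $\mathbf z$ standard normal. Fix $a>0$ and a function $t$ with $Et(z_1)^2<\infty$. In any orthonormal basis $e_1,\ldots,e_p$, the number of $j$ for which
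$$\operatorname{var}E[t(e_j\cdot\mathbf z)\mid y]\ge a$$
is at most $C_{t,a}\,d^{2/3}$, where $C_{t,a}$ depends only on $t$ and $a$.

## APPENDIX

### A.1. Proofs of Theorems 3.1 and 3.2

Define the random function
$$\Psi(t)=q(t)\exp\{[(u(t)\cdot\mathbf z)^2+(u(t)\cdot\mathbf w)^2]/4\}.$$
It is unchanged when $(\mathbf z,\mathbf w)$ is replaced by $(\mathbf z_\theta,\mathbf w_\theta)$, and (c) gives $E\int\Psi(t)\,dt\le2$.

In Theorem 3.1, $F$ is a ratio of trigonometric polynomials of degree at most $d$. Unless it is constant, it takes each value at most $2d$ times in a period. By (a) and a change of variables,
$$E[\Psi(F(0))|F'(0)|]=\frac1{2\pi}E\int_0^{2\pi}\Psi(F(\theta))|F'(\theta)|\,d\theta\le\frac d\pi\,E\int\Psi(t)\,dt\le\frac{2d}\pi.$$
On the left, drop the term in $\mathbf w$ from the exponent and use (b). This bounds the expectation in (3.2) by $d\sqrt{2/\pi}\le d$.

In particular $Ee^{-W}\le d$, so $EW$ is well defined in $(-\infty,\infty]$. Now let $u(y)$ be the direction of $E(\mathbf z\mid y)$, or 0 where that vector vanishes. Then
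$$\operatorname{tr}V=E\big[E(u(y)\cdot\mathbf z\mid y)^2\big]\le E(u(y)\cdot\mathbf z)^2.\tag{A.1}$$
If $EW<\infty$, Jensen's inequality applied to (3.2) gives $E(u(y)\cdot\mathbf z)^2/4-EW\le\log d$. This proves (3.3).

For Theorem 3.2 we may take $y=f(\mathbf z)$, since this can only increase $V$. In the definition of $\Psi$, let $q$ now be the normal density with the mean and variance of $y$. Put $a=(2\pi)^{-1}\int_0^{2\pi}|F''|$. This variable is constant along the circle, and it is positive almost surely because $F'(0)\ne0$.

By Rolle's theorem, $F'$ vanishes between any two solutions of $F(\theta)=t$. Hence $\sum_{F(\theta)=t}|F'(\theta)|\le\pi a$, the sum being over one period. As before,
$$E\Big[\frac{\Psi(F(0))F'(0)^2}{a}\Big]=E\Big[\frac1{2\pi a}\int\Psi(t)\sum_{F(\theta)=t}|F'(\theta)|\,dt\Big]\le1.$$
Since $F''(0)=\mathbf w\cdot(\nabla^2f)\mathbf w-\mathbf z\cdot\nabla f$, we have
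$$EF''(0)^2=2E\|\nabla^2f\|_F^2+E(\Delta f-\mathbf z\cdot\nabla f)^2=\kappa^2,$$
the last step by the Hermite expansion of $f$. So $Ea\le\kappa$. Jensen's inequality and (A.1) now give
$$\tfrac14\operatorname{tr}V\le\log(\sqrt{2\pi e}\,\sigma_f)-2\log\gamma-2E\log|\zeta|+\log\kappa.$$
Finally, $\log\sqrt{2\pi e}<1.42$ and $-2E\log|\zeta|<1.28$. ∎

### A.2. Proof of Theorem 4.1

We need three lemmas.

**Lemma A.1.** Let $R$ be a ratio of two nonzero trigonometric polynomials of degree at most $D$, and let $t$ be uniform on $[0,2\pi)$. For all $\theta,s>0$,
$$\Pr\big\{\big|\log|R(t+\theta)|-\log|R(t)|\big|>s\big\}\le CD\theta/s.$$

*Proof.* Factor the numerator and denominator as polynomials in $e^{it}$. The identity $|e^{it}-b|=|1-\bar be^{it}|$, applied to the roots inside the unit disk, gives
$$|R(t)|=\text{const}\cdot\prod_j|1-a_je^{it}|^{\pm1},$$
with at most $4D$ factors and all $|a_j|\le1$. With the same signs and principal logarithms, set
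$$\Phi(\xi)=\sum_j\pm\big[\log(1-a_je^{i\theta}\xi)-\log(1-a_j\xi)\big].$$
This function belongs to the Hardy space $H^2$ of the disk, and $\Phi(0)=0$. The increment in the lemma is $\operatorname{Re}\Phi(e^{it})$.

Each function $\arg(1-a_je^{it})$ has total variation at most $2\pi$ over a period, so its mean absolute increment over a step $\theta$ is at most $\theta$. Thus $E|\operatorname{Im}\Phi(e^{it})|\le4D\theta$. Kolmogorov's theorem on conjugate functions (Garnett 1981, chap. III) states that, for such $\Phi$,
$$\Pr\{|\operatorname{Re}\Phi(e^{it})|>s\}\le Cs^{-1}E|\operatorname{Im}\Phi(e^{it})|.$$
The lemma follows. ∎

**Lemma A.2.** Under the assumptions of Theorem 4.1, for all $\theta,s>0$,
$$\Pr\{|\log G(\mathbf z_\theta)-\log G(\mathbf z)|>s\}\le Cd\theta/s,\tag{A.2}$$
$$\Pr\{|F(\theta)-F(0)|>\theta e^s|F'(0)|\}\le Cd\theta/s.\tag{A.3}$$

*Proof.* By (a), we may start the circle at an independent uniform angle. Lemma A.1, applied to $R(t)=G(\mathbf z_t)^2$ given $(\mathbf z,\mathbf w)$, then proves (A.2).

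For (A.3), let $D_h(t)=[F(t+h)-F(t)]/h$. This is a ratio of trigonometric polynomials of degree at most $2d$. For $h=2^{-j}\theta$ with $j\ge1$, put
$$X_j=\big|\log|D_h(h)|-\log|D_h(0)|\big|,$$
with $X_j=0$ if $D_h\equiv0$. The same use of Lemma A.1 gives $\Pr\{X_j>s\}\le Cd2^{-j}\theta/s$.

Since $D_{2h}(0)=[D_h(0)+D_h(h)]/2$, we have $|D_{2h}(0)|\le e^{X_j}|D_h(0)|$ almost surely. Iterating and letting $j\to\infty$ yields
$$|D_\theta(0)|\le|F'(0)|\exp\Big(\sum_{j\ge1}X_j\Big).$$
This holds even if $F$ has poles between 0 and $\theta$. Because $\sum_{j\ge1}2^{-j/2}<3$,
$$\Pr\Big\{\sum_jX_j>s\Big\}\le\sum_j\Pr\{X_j>2^{-j/2}s/3\}\le Cd\theta/s.\qquad∎$$

**Lemma A.3.** Under either basic design, for each $k\ge1$ there is a random angle $\Theta\in[0,\pi]$, independent of $(\mathbf z,\mathbf w)$, such that $E\Theta\le\pi k^{-1/2}$ and
$$\Pr\{\mathbf z\in A,\ \mathbf z_\Theta\in A\}\le e^{-1/2}\Pr\{\mathbf z\in A\}\quad\text{whenever }\Pr\{\mathbf z\in A\}\le e^{-k}.$$

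*Proof.* Let $T_\rho$ be the Ornstein–Uhlenbeck semigroup in the normal case and the heat semigroup in the spherical case, taken at the time when it multiplies linear functions by $\rho$. We use the hypercontractive inequality $\|T_\rho h\|_2\le\|h\|_{1+\rho^2}$. It is due to Nelson (1973) in the first case and to Mueller and Weissler (1982) in the second.

In both cases $T_\rho h(\mathbf z)=E[h(\mathbf z_\Theta)\mid\mathbf z]$ for an independent angle with $E\cos\Theta=\rho$. In the normal case the angle is constant. On the sphere, the representation holds because the heat kernel depends only on the angle between its arguments.

Take $\rho=e^{-2/k}$. Then $E\Theta^2\le(\pi^2/2)(1-\rho)\le\pi^2/k$, and
$$\Pr\{\mathbf z\in A,\mathbf z_\Theta\in A\}=\|T_{\sqrt\rho}1_A\|_2^2\le\Pr\{\mathbf z\in A\}^{2/(1+\rho)}.$$
The exponent equals $1+\tanh(1/k)$, which is at least $1+1/(2k)$. ∎

We now prove the theorem. Fix $k\ge1$, take $\Theta$ from Lemma A.3, and put $a=dk^{-3/2}$. Let $U$ and $U'$ be uniform on $[0,1]$, independent of each other and of everything else. Define
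$$j(\mathbf z)=\big\lfloor k^{-1}\log G(\mathbf z)+U\big\rfloor,\qquad \ell_j=e^{(j+3)k},\qquad i(\mathbf z)=\big\lfloor f(\mathbf z)/\ell_{j(\mathbf z)}+U'\big\rfloor.$$
The pair $(i,j)$ divides the design space into countably many cells. On the cell $(i,j)$, the values of $f$ lie in an interval of length $\ell_j$, and
$$e^{2k}G\le\ell_j\le e^{4k}G.\tag{A.4}$$

Averaging over $U$ and $U'$, the probability that $\mathbf z$ and $\mathbf z_\Theta$ lie in different cells is at most
$$E\min\Big\{1,\frac{|\log G(\mathbf z_\Theta)-\log G(\mathbf z)|}{k}\Big\}+E\min\Big\{1,\frac{|F(\Theta)-F(0)|}{e^{2k}G(\mathbf z)}\Big\}.$$
By (A.2), the first term is at most $\int_0^1\min(1,Ca/s)\,ds$. By (A.3) with $s=k$, and by (b), the second is at most $Ca+e^{-k}E(\Theta|\zeta|)\le Ca$. It is also at most 1. Since $\min(1,x)\le x^{5/6}$, the sum is at most $Ca^{5/6}$. Fix values of $U$ and $U'$ for which the probability of separation obeys this bound.

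Let $S$ be the union of the cells of probability at most $e^{-k}$. Applying Lemma A.3 to each of them gives
$$\Pr\{\mathbf z\in S\}\le Ca^{5/6}+e^{-1/2}\Pr\{\mathbf z\in S\}.$$
Hence $\Pr\{\mathbf z\in S\}\le Ca^{5/6}$.

There are at most $e^k$ other cells. On the cell $(i,j)$, the event $W>6k$ forces $q(f(\mathbf z))<e^{-2k}/\ell_j$, by (A.4). The probability that $f(\mathbf z)$ falls in a given interval of length $\ell_j$, at a point where its density is this small, is at most $e^{-2k}$. Therefore
$$\Pr\{W>6k\}\le Ca^{5/6}+e^{-k}\le C(d^{2/3}/k)^{5/4}.$$
This is (4.1) for $t\ge6$, and smaller $t$ are covered by enlarging $C$. Integrating the tail over $t>d^{2/3}$ gives $E\max(W,0)\le Cd^{2/3}$. ∎

### A.3. Proof of Theorem 5.1

*Step 1: Reduction to large $K$.* For any fixed $K$, some polynomial gives $V\ge(1-\eta)I$. To see this, take a large ball centered at 0. Choose finitely many disjoint compact sets $A_1,A_2,\ldots$ of small diameter that fill nearly all of it. By the Weierstrass theorem, there is a polynomial $f$ within $1/3$ of $j$ on each $A_j$. Predict $\mathbf z$ by a point of $A_j$ when $|f(\mathbf z)-j|<1/2$, and by 0 otherwise. Choosing first the ball and then the sets makes the mean squared error at most $\eta$. Then $\operatorname{tr}(I-V)\le\eta$.

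By enlarging $C_\eta$, we may therefore assume that $K$ exceeds any given constant depending on $\eta$. By increasing $\lambda$, we may also assume that $K\lambda\ge30\log K$. Put
$$\rho^2=\frac{\lambda}{1-\eta/2}\le1-\frac\eta2,\qquad k=K\rho^2,\qquad b=\frac{K\rho}{1-\rho^2}.$$
Thus $k\le b\rho\le2k/\eta$ and $b\le2K/\eta$. It suffices to achieve degree $O(k^{3/2})$. Limits below are taken as $K\to\infty$, uniformly in $\lambda$, and implied constants depend only on $\eta$.

*Step 2: Random caps.* One coordinate of a uniform unit vector in $\mathbf R^K$ has density $c_K(1-s^2)_+^{(K-3)/2}$, where $c_K\sim\sqrt{K/(2\pi)}$. Let $\Lambda(s)$ be its upper tail probability. The ratio of the density at $\rho+t/b$ to that at $\rho$ is
$$\Big[1-\frac{2t}K-\frac{t^2(1-\rho^2)}{Kk}\Big]_+^{(K-3)/2}.$$
This tends to $e^{-t}$ and is at most $e^{-t(K-3)/K}$. By dominated convergence, for each fixed real $t$,
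$$\Lambda(\rho+t/b)\sim e^{-t}(2\pi k)^{-1/2}(1-\rho^2)^{(K-1)/2}.\tag{A.5}$$

Choose $\alpha>0$ such that
$$1-\alpha-\sqrt{5\alpha/\eta}>\sqrt{1-\eta/2}.\tag{A.6}$$
Then choose $L\ge1$, $\tau\in(0,1)$, and an integer $M$, in that order, so that each of $3Le^{-L}$, $L(e^\tau-e^{-\tau})$, and $L/M$ is less than $\alpha/3$. Let $N=\lceil L/\Lambda(\rho)\rceil$. We have $\rho^2\le-\log(1-\rho^2)\le2\rho^2/\eta$. So (A.5) gives $N\Lambda(\rho+t/b)\to Le^{-t}$ and, for large $K$,
$$N\ge e^{k/3}\ge K^{10},\qquad 4\log(\sqrt2N)\le5k/\eta.\tag{A.7}$$

Draw independent uniform unit vectors $u_1,\ldots,u_N$, independently of $\mathbf z$, and put $\xi_j=u_j\cdot\mathbf z/|\mathbf z|$. Given $\mathbf z$, the $\xi_j$ are independent with tail $\Lambda$. Let $v=|\mathbf z|^2/K-1$ and $\Omega=\{|v|\le K^{-1/3}\}$. The chi-squared tail bound gives $\Pr(\Omega^c)=O(K^{-10})$. Let $\mathcal R$ be the event that all of the following hold:

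- $\mathbf z\in\Omega$;
- every $j$ has $|\xi_j|\le\rho+L/b$ and $|\xi_j-\rho|\ge\tau/b$;
- the number of $j$ with $\xi_j>\rho$ is between 1 and $M$.

For large $K$, the union bound and Markov's inequality give
$$\Pr(\mathcal R^c)\le2Le^{-L}+L(e^\tau-e^{-\tau})+e^{-L}+L/M+o(1)\le\alpha.$$

*Step 3: Polynomial indicators.* Define the polynomials of degree 7
$$\tilde\xi_j=K^{-1/2}(u_j\cdot\mathbf z)\big(1-\tfrac12v+\tfrac38v^2-\tfrac5{16}v^3\big).$$
The last factor is the Taylor polynomial of $(1+v)^{-1/2}$. On $\Omega$, therefore, $|\tilde\xi_j-\xi_j|=O(K^{-4/3})$, which is at most $\tau/(2b)$ for large $K$.

Put $r=\rho+2L/b$ and $\delta=N^{-2M-1}$. We claim that some polynomial $S$ of degree $O(k^{3/2})$ satisfies
$$|S|\le\frac\delta{N^2}\ \text{ on }\Big[-r,\rho-\frac\tau{2b}\Big],\qquad |S-1|\le\frac\delta{N^2}\ \text{ on }\Big[\rho+\frac\tau{2b},r\Big].\tag{A.8}$$
Substitute $s=r\cos\phi$. The ends of the excluded gap correspond to the angles
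$$\phi_\pm=\arccos\Big(1-\frac{2L\pm\tau/2}{br}\Big)\sim\sqrt{\frac{4L\pm\tau}{br}}.$$
Since $br$ is of order $k$, the half-width $\omega=(\phi_+-\phi_-)/2$ is of order $k^{-1/2}$. On the circle, convolve the indicator of $|\phi|\le(\phi_++\phi_-)/2$ with the Jackson kernel, the probability density proportional to
$$\Big[\frac{\sin(m\phi/2)}{m\sin(\phi/2)}\Big]^{2\nu},\qquad m=\lceil4\pi/\omega\rceil.$$
The bracket is at least $1/2$ for $|\phi|\le\pi/m$, and at most $1/4$ in absolute value for $\omega\le|\phi|\le\pi$. So the kernel has mass at most $m4^{-\nu}$ outside $[-\omega,\omega]$. By (A.7), this is at most $\delta/N^2$ for some integer $\nu=O(k)$. The convolution is an even trigonometric polynomial of degree at most $m\nu=O(k^{3/2})$. It is therefore a polynomial in $s$ of that degree, and it satisfies (A.8).

*Step 4: The surface and a test function.* Draw $c_1,\ldots,c_N$ uniformly from $[0,1]$, independently of each other and of everything else. Set
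$$S_j=S(\tilde\xi_j),\qquad y=f(\mathbf z)=\sum_{j=1}^Nc_jS_j.$$
For each choice of the pairs $(u_j,c_j)$, this is a polynomial of degree $O(k^{3/2})$. We write $E_{\mathbf z}$ for expectation with the pairs fixed.

Let $\mathcal J$ be the family of subsets of $\{1,\ldots,N\}$ with between 1 and $M$ elements, so that $|\mathcal J|\le N^M$. Define
$$\psi_J=\Big(1-\delta^{-1}\Big|y-\sum_{j\in J}c_j\Big|\Big)_+,\qquad \hat h=\sum_{J\in\mathcal J}\psi_J\,u_{\min J}.$$
Once the pairs are fixed, $\hat h$ is a function of $y$ alone. We compare it with a simpler vector. Put $J^*=\{j:S_j>1/2\}$. Let $h=\psi_{J^*}u_{\min J^*}$ if $\mathbf z\in\Omega$ and $J^*\in\mathcal J$, and let $h=0$ otherwise.

If $J\ne J^*$, some $c_j$ appears in $y-\sum_{j\in J}c_j$ with a coefficient of absolute value at least $1/2$. Given $\mathbf z$ and the $u_j$, the probability that $\psi_J\ne0$ is then at most $4\delta$. It follows that $E(\sum_{J\ne J^*}\psi_J)^2\le4\delta N^{2M}=4/N$. Hence
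$$E|\hat h-h|^2\le8/N+2\Pr(\Omega^c)=O(K^{-10}).\tag{A.9}$$

*Step 5: Means and fluctuations.* Consider the random matrices $A=E_{\mathbf z}(\mathbf zh^{\mathsf T})$ and $B=E_{\mathbf z}(hh^{\mathsf T})$. By orthogonal invariance and $|h|\le1$,
$$EA=(\mu/K)I,\qquad EB\le I/K,\qquad\text{where }\mu=E(\mathbf z\cdot h).$$
On $\mathcal R$, (A.8) gives $J^*=\{j:\xi_j>\rho\}$ and $\psi_{J^*}\ge1-1/N$. So $\mathbf z\cdot h\ge(1-o(1))\sqrt k$ there. Everywhere we have $|\mathbf z\cdot h|\le\max_j|u_j\cdot\mathbf z|$, and
$$E\max_j(u_j\cdot\mathbf z)^2\le4\log\sum_jEe^{(u_j\cdot\mathbf z)^2/4}=4\log(\sqrt2N)\le5k/\eta.$$
The Cauchy–Schwarz inequality on $\mathcal R^c$ now yields
$$\mu\ge\big(1-\alpha-\sqrt{5\alpha/\eta}-o(1)\big)\sqrt k.\tag{A.10}$$

Next, replace one pair $(u_j,c_j)$ by any other pair. Outside a set of $\mathbf z$ of probability at most $4\Lambda(\rho-\tau/b)=O(1/N)$, both versions of $|\xi_j|$ are at most $\rho-\tau/b$. For such $\mathbf z$ in $\Omega$, both versions of $|S_j|$ are at most $\delta/N^2$. Then $J^*$ is unchanged and does not contain $j$, while $y$ moves by at most $2\delta/N^2$. So $h$ moves by at most $2/N^2$.

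In addition, $|h|\le1$ always, $h=0$ off $\Omega$, and $|\mathbf z|^2\le2K$ on $\Omega$. Thus $A$ and $B$ move by $O(\sqrt K/N)$ in Frobenius norm. The Efron–Stein inequality (Steele 1986) bounds the variance of a function of independent variables by half the sum of its mean squared changes when one variable is resampled. Applied to each entry, it gives
$$E\|A-EA\|_F^2+E\|B-EB\|_F^2=O(K/N)=O(K^{-9}).$$

By this and (A.9), we can fix the pairs so that $\|A-EA\|_F$, $\|B-EB\|_F$, and $(E_{\mathbf z}|\hat h-h|^2)^{1/2}$ are all $O(K^{-4})$. Uniformly over unit vectors $e$,
$$E_{\mathbf z}[(e\cdot\mathbf z)(e\cdot\hat h)]\ge\mu/K-O(K^{-4}),\qquad E_{\mathbf z}(e\cdot\hat h)^2\le(1+o(1))/K.$$
Since $\hat h$ is a function of $y$, the Cauchy–Schwarz inequality gives
$$e\cdot Ve\ \ge\ \frac{\{E_{\mathbf z}[(e\cdot\mathbf z)(e\cdot\hat h)]\}^2}{E_{\mathbf z}(e\cdot\hat h)^2}\ \ge\ (1-o(1))\frac{\mu^2}K.$$
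By (A.6) and (A.10), the right side is at least $(1-\eta/2)k/K=\lambda$ for large $K$. ∎

### A.4. Proofs of Theorem 6.1 and Corollary 6.1

Since $\epsilon$ is independent of $(\mathbf z,\tilde{\mathbf z})$, we have $\mathcal I(y;\tilde{\mathbf z})\le\mathcal I(f_\epsilon(\mathbf z);\tilde{\mathbf z}\mid\epsilon)$. It therefore suffices to treat $y=f(\mathbf z)$ with $f$ fixed and nondegenerate.

Given $\tilde{\mathbf z}$, we can write $\mathbf z=\sqrt{1-\sigma^2}\,\tilde{\mathbf z}+\sigma\mathbf v^*$ with $\mathbf v^*$ standard normal. As a function of $\mathbf v^*$, the response is rational of degree at most $d$, with gradient of length $\sigma G$. Let $q(\cdot\mid\tilde{\mathbf z})$ be its conditional density. Inequality (3.2) with $u=0$ gives $E[q(y\mid\tilde{\mathbf z})G]\le d/\sigma$. By Jensen's inequality,
$$\mathcal I(y;\tilde{\mathbf z})=E\log\frac{q(y\mid\tilde{\mathbf z})}{q(y)}=E\log[q(y\mid\tilde{\mathbf z})G]+EW\le\log(d/\sigma)+EW.$$
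Theorem 4.1 completes the proof of Theorem 6.1.

For the corollary, take $\sigma^2=1/2$, and let $T=T_{1/\sqrt2}$ be the one-dimensional Ornstein–Uhlenbeck operator. It is bounded on $L^2$ of the normal distribution, and its range contains all polynomials. So there is a bounded function $h$, depending only on $t$ and $a$, with $\|t-Th\|_2\le\sqrt a/2$.

We have $E[h(e_j\cdot\tilde{\mathbf z})\mid y]=E[Th(e_j\cdot\mathbf z)\mid y]$. For each $j$ counted in the corollary, the triangle inequality and Pinsker's inequality therefore give
$$a/4\le\operatorname{var}E[h(e_j\cdot\tilde{\mathbf z})\mid y]\le2\|h\|_\infty^2\,\mathcal I(y;e_j\cdot\tilde{\mathbf z}).$$
The variables $e_j\cdot\tilde{\mathbf z}$ are independent, so $\sum_j\mathcal I(y;e_j\cdot\tilde{\mathbf z})\le\mathcal I(y;\tilde{\mathbf z})\le Cd^{2/3}$. The number of such $j$ is at most $8C\|h\|_\infty^2d^{2/3}/a$. ∎
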